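# Automatic Weighting of Source Predictors in Multiple-Source Adaptation: A Logarithmic Approximation and PPAD-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $p$ source domains comes with a predictor of loss at most $\epsilon$. Mansour, Mohri and Rostamizadeh (2008) proved that one density-weighted combination of these predictors has loss at most $\epsilon+\delta$ on every mixture of the sources, but its weights come from Brouwer's theorem. This paper settles the complexity of finding them: the problem is PPAD-complete for the absolute and squared losses, even when $\epsilon$ and $\delta$ are absolute constants. We also prove that a softened minimax iteration finds weights with loss $(1+\frac14\ln p)\epsilon+\delta$ in polynomial time. The best earlier guarantee known to us for efficiently computable weights is $p\epsilon$.

## 1 Introduction

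Multiple-source adaptation reuses predictors trained on several source domains in a target domain for which no labels are available. In its basic form, the target is an unknown mixture of the sources. The standard method is the *distribution-weighted combiner* of Mansour et al. (2008). At an input $x$, it trusts the $k$th predictor in proportion to $z_kD_k(x)$, where $D_k$ is the density of the $k$th source and $z_k$ is a weight. One weight vector $z$ makes the combiner nearly as accurate on every mixture as the predictors are on their own domains.

The difficulty is to find this vector. Its existence is proved by a fixed-point theorem, which supplies no efficient algorithm.

Several works have approached the problem. Explicit rules, such as equal weights, lose a factor of $p$ (Mansour et al., 2009). Hoffman et al. (2018) and Cortes et al. (2021) search for $z$ by difference-of-convex programming. These methods work well in experiments, but are only guaranteed to approach a stationary point. To our knowledge, it has remained open whether the promised weights can be found in polynomial time.

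Our approach has parallels in the study of in-context domain adaptation by Hataya et al. (2024). They program Transformer layers to run a minimax loop, and they select among predictors with a gate driven by a soft minimum of source densities. The distribution-weighted combiner is also a gate driven by source densities. We place it inside a softened minimax loop, which gives an algorithm, and we program it to carry out a computation, which gives a lower bound.

We obtain two results.

1. We compute a single combiner with loss $(1+\frac14\ln p)\epsilon+\delta$ on every mixture, in $O(\delta^{-2}\log^3(p/\delta))$ iterations. The technical point is that the softened problem is monotone at every temperature above $\epsilon/4$, whatever the densities are.
2. We prove that reaching $\epsilon+\delta$ is PPAD-complete for constant $\epsilon$ and $\delta$. The technical point is a way of enforcing equations, although the problem only imposes upper bounds on losses.

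Both results have precedents in equilibrium computation. Our softened solution is a logit equilibrium in the sense of McKelvey and Palfrey (1995). Once monotonicity is known, our convergence proof follows the relative-entropy method for regularized games (Cen et al., 2021; Sokota et al., 2023). The combiner is also related to Leontief exchange economies. Their equilibria are hard to compute exactly (Codenotti et al., 2006) and to inverse-polynomial accuracy (Huang and Teng, 2007). Rubinstein (2018) obtained constant-accuracy hardness for other markets under a two-sided clearing condition. Our reduction starts from the Pure-Circuit problem of Deligkas et al. (2022).

## 2 Preliminary

### 2.1 Multiple-Source Adaptation

**Setup.** Let $D_1,\dots,D_p$ be distributions whose supports cover a finite set $\mathcal X$. Infinite input spaces are treated in Corollary 1. Let $f:\mathcal X\to[0,1]$ be the labeling function, and let $L:[0,1]^2\to[0,1]$ be a loss that is convex in its first argument. The risk of $h$ on the $k$th source is
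$$R_k(h)=\sum_xD_k(x)L(h(x),f(x)).$$
We are given predictors $h_k:\mathcal X\to[0,1]$ with $R_k(h_k)\le\epsilon\le1$. Risk is linear in the distribution, so the largest risk of $h$ over all mixtures is $\max_kR_k(h)$.

**Distribution-weighted combiner.** For $z\in(0,\infty)^p$, define
$$D_z(x)=\sum_kz_kD_k(x),\qquad h_z(x)=\frac{\sum_kz_kD_k(x)h_k(x)}{D_z(x)}.$$
Scaling $z$ does not change $h_z$. Mansour et al. (2008) allow zero weights by adding a smoothing parameter $\nu>0$:
$$h_z^\nu(x)=\frac{\sum_k(z_kD_k(x)+t)h_k(x)}{D_z(x)+pt},\qquad t=\frac{\nu}{p|\mathcal X|}.$$

**Definition 1 (Weighting problem).** The input consists of rational tables of $D_k,h_k,f$ and rationals $\epsilon,\delta>0$, with $R_k(h_k)\le\epsilon$ for all $k$. The task is to output the parameters of a combiner $h$, of the form $h_z$ or $h_z^\nu$, such that $\max_kR_k(h)\le\epsilon+\delta$.

**Surrogate risk.** Put $\ell_k(x)=L(h_k(x),f(x))$ and
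$$E_z(x)=\sum_kz_kD_k(x)\ell_k(x),\qquad \ell_z(x)=\frac{E_z(x)}{D_z(x)},\qquad F_k(z)=\sum_xD_k(x)\ell_z(x).$$
Jensen's inequality and an exchange of sums give
$$R_k(h_z)\le F_k(z)\le1,\qquad \sum_kz_kF_k(z)=\sum_xE_z(x)\le\epsilon\sum_kz_k.\tag{1}$$
In particular, equal weights give $F_k\le p\epsilon$. In market terms, $F_k(z)$ is the demand for good $k$ at prices $z$, when trader $x$ owns $D_j(x)\ell_j(x)$ units of each good $j$ and consumes goods in the proportions $(D_j(x))_j$.

We apply $\ln$ and $\exp$ to vectors coordinatewise. The derivative of $a\mapsto\ell_{e^a}(x)$ in a direction $u$ is the covariance of $\ell_k(x)$ and $u_k$ under probabilities proportional to $e^{a_k}D_k(x)$. Hence
$$|\ell_z(x)-\ell_{z'}(x)|\le\tfrac12\|\ln z-\ln z'\|_\infty,\tag{2}$$
and the same bound holds for each $F_k$.

### 2.2 The Class PPAD

**Fixed points.** PPAD is a class of total search problems introduced by Papadimitriou (1994). We use the following fact (Etessami and Yannakakis, 2010). Consider self-maps of rational polytopes that can be evaluated exactly in polynomial time on rational points and have Lipschitz constants of polynomial bit length. Finding a point that such a map moves by at most a given positive distance is in PPAD.

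**Pure-Circuit.** An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution gives every node a value in $\{0,1,\bot\}$, subject to the following rules.

- A NOR gate has inputs $u,v$ and output $w$. If both inputs are $0$, then $w$ is $1$. If some input is $1$, then $w$ is $0$.
- A PURIFY gate has input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u$ is in $\{0,1\}$, then both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022).

## 3 Approximating the Weights by a Softened Minimax Loop

Consider an adversary who chooses a mixture and a learner who answers with a combiner. By (1), $h_z$ is a good answer to the mixture with weights proportional to $z$. We replace the adversary's choice of the worst source by a soft maximum at temperature $\kappa>0$. The two choices are consistent when
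$$z_k=\exp(F_k(z)/\kappa)\qquad\text{for all }k.\tag{3}$$
We approach (3) by ascent with weight decay on $a=\ln z$:
$$a^{(0)}=0,\qquad a^{(t+1)}=a^{(t)}+\eta\big(F(e^{a^{(t)}})-\kappa a^{(t)}\big).\tag{4}$$

**Theorem 1.** *Fix $\delta\in(0,1]$ and set*
$$\mu=\frac{\delta}{4\ln(ep)},\qquad\kappa=\frac\epsilon4+\mu,\qquad\eta=\frac\mu8,\qquad T=\Big\lceil\frac{16}{\mu^2}\ln\frac{660p}{\delta^2}\Big\rceil.$$
*Then $z=\exp(a^{(T)})$ satisfies*
$$\max_kR_k(h_z)\le\max_kF_k(z)\le\Big(1+\frac{\ln p}{4}\Big)\epsilon+\delta.$$

The theorem needs no assumption on how the sources overlap. It concerns the last iterate, so its output is one combiner of the original form. An iteration costs $O(p|\mathcal X|)$ operations and consists of two attention-like averages: each input averages over sources to obtain $\ell_z(x)$, and each source averages over inputs to obtain $F_k(z)$.

The guarantee also holds for sampled data. Let $\bar D=p^{-1}\sum_kD_k$ and $q_k=dD_k/d\bar D$. Then $q_k/p$ is the output of an exact domain discriminator.

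**Corollary 1.** *Let $\mathcal X$ be any measurable space, and suppose that $q_k$, $h_k$ and $L$ can be evaluated. From $\tilde O(p^3\delta^{-2}\ln(2/\beta))$ independent labeled examples drawn from $\bar D$, one can compute in polynomial time a vector $z$ that satisfies the bound of Theorem 1 with probability at least $1-\beta$.*

### Proof Outline

We bound the risk at a solution of (3), show that the equation is monotone, and deduce convergence. Appendix A.1 contains the details.

**Step 1: Cost of softening.**

**Lemma 1.** *Equation (3) has a solution $z^*=e^{a^*}$ with $a^*\in[0,1/\kappa]^p$. It satisfies $\sum_kz_k^*\le pe^{\epsilon/\kappa}$ and $\max_kF_k(z^*)\le\epsilon+\kappa\ln p$.*

**Step 2: Monotonicity.** A low temperature is needed in Lemma 1. The next inequality is what allows a temperature of order $\epsilon$. Write
$$S(z,z')=\langle z-z',\ln z-\ln z'\rangle.$$

**Lemma 2.** *For all $z,z'\in(0,\infty)^p$,*
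$$\langle z-z',F(z)-F(z')\rangle\le\frac\epsilon4S(z,z').$$

**Step 3: Convergence.** We measure progress by the unnormalized relative entropy
$$K(a)=\sum_k\big(e^{a_k}-z_k^*-z_k^*(a_k-a_k^*)\big).$$

**Lemma 3.** *With the parameters of Theorem 1, the iterates stay in $[0,1/\kappa]^p$, and*
$$K(a^{(t+1)})\le(1-\mu^2/16)K(a^{(t)}).$$

Every $z_k^*$ is at least $1$, so a small value of $K$ controls every coordinate. Inequality (2) then transfers the bound of Lemma 1 to the iterate.

## 4 Hardness of Automatic Weight Selection

We now show that some loss in the approximation factor is unavoidable.

**Theorem 2.** *Let $L$ be the absolute loss or the squared loss. The weighting problem is in PPAD. There are absolute constants $\epsilon_0,\delta_0>0$ such that it is PPAD-hard with $\epsilon=\epsilon_0$ and $\delta=\delta_0$. Hardness holds even if every source is supported on at most $21$ inputs and every input belongs to at most four sources.*

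Thus, unless every problem in PPAD can be solved in polynomial time, no polynomial-time method always attains the guarantee of Mansour et al. (2008). This applies in particular to difference-of-convex programming. It remains true when the densities and labels are known exactly.

### Proof Outline

We convert a circuit into a system of cubic equations, and we program the gate of the combiner to solve that system. Appendix A.2 contains the details.

**Step 1: From circuits to equations.** A *cubic system* consists of equations
$$y_w^3=b_w+\sum_vA_{wv}y_v,$$
one for each variable $w$. The coefficients are integers of absolute value at most $27$, and $A_{ww}=0$. We write $v\sim w$ if $A_{wv}\ne0$ or $A_{vw}\ne0$, and require each variable to have at most three neighbors. An *approximate solution* satisfies every equation up to error $1$.

**Lemma 4.** *Finding an approximate solution of a cubic system is PPAD-hard.*

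**Step 2: Programming the gate.** We first work without normalization. A *signed instance* assigns a mass $m_k(x)\ge0$ to each source and input, and a real value $g_k(x)$ wherever this mass is positive. Define
$$g_z(x)=\frac{\sum_kz_km_k(x)g_k(x)}{\sum_kz_km_k(x)},\qquad G_k(z)=\sum_xm_k(x)\big(g_z(x)-g_k(x)\big).$$

**Lemma 5.** *There is a rational constant $\tau\in(0,1)$ with the following property. From a cubic system, one can construct in polynomial time a signed instance such that every positive $z$ with $\max_kG_k(z)\le\tau$ yields an approximate solution in polynomial time. The values are bounded by an absolute constant. Each source has total mass at most $20$ on at most $20$ inputs, and each input belongs to at most four sources.*

Each variable is stored in the small relative difference between the weights of two sources. Reading a variable is a first-order effect in these differences, whereas the disturbance caused by reading is of second order. The two sources therefore see nearly opposite values of $G$. Their two upper bounds together enforce one equation.

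**Step 3: From signed instances to losses.** We place all predictions near $1/2$, where both losses are nearly linear.

**Lemma 6.** *There are absolute constants $\epsilon_0,\delta_0>0$ such that the signed instances of Lemma 5 can be converted in polynomial time into weighting problems with these parameters. Every solution yields, in polynomial time, a positive $z$ with $\max_kG_k(z)\le\tau$. The conversion adds one private input to each source.*

## 5 Conclusion and Discussion

The weights promised by the multiple-source adaptation theorem are PPAD-complete to find, even at constant accuracy. Softening the adversary at a temperature just above $\epsilon/4$ makes the problem tractable. It lowers the efficiently attainable factor from $p$ to $1+\frac14\ln p$.

**Limitations.** We do not determine the best efficient factor between $1+\delta_0/\epsilon_0$ and $1+\frac14\ln p$. Theorem 2 concerns a single distribution-weighted combiner. If the output may instead be an average of $O(\delta^{-2}\log p)$ combiners, then (1) and the standard no-regret reduction (Chen et al., 2017) attain $\epsilon+\delta$. We assume access to exact density ratios and report no experiments.

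## A Proofs

### A.1 The Softened Minimax Loop

**Proof of Lemma 1.** The continuous map $a\mapsto F(e^a)/\kappa$ sends $[0,1/\kappa]^p$ into itself. By Brouwer's theorem it has a fixed point $a^*$. Let $Z=\sum_kz_k^*$ and $\bar z=z^*/Z$. Using (1) and the bound $\ln p$ on entropy,
$$\ln Z=\sum_k\bar z_k(a_k^*-\ln\bar z_k)\le\frac\epsilon\kappa+\ln p.$$
Finally, $F_k(z^*)=\kappa a_k^*\le\kappa\ln Z$. ∎

**Proof of Lemma 2.** We omit the argument $x$. Expanding the inner product and applying the arithmetic–geometric mean inequality gives
$$
\begin{aligned}
\langle z-z',F(z)-F(z')\rangle
&=\sum_x(D_z-D_{z'})\Big(\frac{E_z}{D_z}-\frac{E_{z'}}{D_{z'}}\Big)\\
&=\sum_x\Big(E_z+E_{z'}-E_z\frac{D_{z'}}{D_z}-E_{z'}\frac{D_z}{D_{z'}}\Big)\\
&\le\sum_x\big(E_z+E_{z'}-2\sqrt{E_zE_{z'}}\big).
\end{aligned}
$$
By Cauchy–Schwarz, $\sqrt{E_zE_{z'}}\ge\sum_k\sqrt{z_kz_k'}\,D_k\ell_k$. The last sum is therefore at most
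$$\sum_k\big(\sqrt{z_k}-\sqrt{z_k'}\big)^2\sum_xD_k\ell_k\le\epsilon\sum_k\big(\sqrt{z_k}-\sqrt{z_k'}\big)^2.$$
For $s\ge t>0$, Cauchy–Schwarz also gives
$$(\sqrt s-\sqrt t)^2=\Big(\int_t^s\frac{du}{2\sqrt u}\Big)^2\le\frac14(s-t)\ln\frac st.$$
Apply this to each coordinate. ∎

**Proof of Lemma 3.** Note that $\mu\le1/4$ and $\kappa\le1/2$. The update is a convex combination of $a$ and $F(e^a)/\kappa$, so it preserves $[0,1/\kappa]^p$. Fix an iterate $a$ and write
$$z=e^a,\qquad\Delta=a-a^*,\qquad S=S(z,z^*),$$
$$r=F(z)-\kappa a=F(z)-F(z^*)-\kappa\Delta.$$
Then $\|r\|_\infty\le1$ and $\|\Delta\|_\infty\le1/\kappa$.

**Step 1: (The change in $F$)** Fix $x$, and let $M=\sum_k|z_k-z_k^*|D_k$. We have
$$D_z(\ell_z-\ell_{z^*})=\sum_k(z_k-z_k^*)D_k(\ell_k-\ell_{z^*}).$$
Thus $D_z|\ell_z-\ell_{z^*}|\le M$, and by symmetry $D_{z^*}|\ell_z-\ell_{z^*}|\le M$. With Cauchy–Schwarz, these bounds give
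$$D_z(\ell_z-\ell_{z^*})^2\le\frac{2M^2}{D_z+D_{z^*}}\le2\sum_kD_k\frac{(z_k-z_k^*)^2}{z_k+z_k^*}.$$
Sum over $x$, and use $2(s-t)^2/(s+t)\le(s-t)\ln(s/t)$. By Jensen's inequality,
$$\sum_kz_k\big(F_k(z)-F_k(z^*)\big)^2\le\sum_xD_z(\ell_z-\ell_{z^*})^2\le S.$$

**Step 2: (The decay term)** The $k$th term of $S$ is $z_k\Delta_k(1-e^{-\Delta_k})$. If $\Delta_k\le0$, it is at least $z_k\Delta_k^2$. If $\Delta_k>0$, it is at least
$$\frac{z_k\Delta_k^2}{1+\Delta_k}\ge\frac{\kappa}{1+\kappa}z_k\Delta_k^2\ge\kappa^2z_k\Delta_k^2.$$
Hence $\kappa^2\sum_kz_k\Delta_k^2\le S$. Together with Step 1, this gives $\sum_kz_kr_k^2\le4S$.

**Step 3: (One update)** Lemma 2 implies $\langle z-z^*,r\rangle\le(\epsilon/4-\kappa)S=-\mu S$. Since $e^s\le1+s+s^2$ for $|s|\le1$,
$$
\begin{aligned}
K(a+\eta r)-K(a)&\le\eta\langle z-z^*,r\rangle+\eta^2\sum_kz_kr_k^2\\
&\le(-\eta\mu+4\eta^2)S=-\frac{\mu^2}{16}S.
\end{aligned}
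$$
The function $K$ is convex and $K(a^*)=0$. Therefore $K(a)\le\langle\nabla K(a),\Delta\rangle=S$, which proves the claim. ∎

**Proof of Theorem 1.** We have $z_k^*\ge1$ and $\epsilon/\kappa\le4$. By (1) and Lemma 1,
$$K(0)\le\sum_kz_k^*a_k^*\le\frac\epsilon\kappa\sum_kz_k^*\le4e^4p<220p.$$
Lemma 3 now gives $K(a^{(T)})\le\delta^2/3$. With $\Delta=a^{(T)}-a^*$,
$$K(a^{(T)})=\sum_kz_k^*(e^{\Delta_k}-1-\Delta_k).$$
The function $e^s-1-s$ increases strictly as $s$ moves away from $0$, and is at least $s^2/3$ on $[-1,1]$. Hence $\|\Delta\|_\infty\le\delta$. By (2) and Lemma 1,
$$F_k(z)\le\epsilon+\Big(\frac\epsilon4+\mu\Big)\ln p+\frac\delta2\le\Big(1+\frac{\ln p}4\Big)\epsilon+\frac{3\delta}4.$$
The remaining $\delta/4$ leaves room for rounding. Indeed, the update is $2$-Lipschitz in the maximum norm, so polynomially many bits of precision suffice. ∎

**Proof of Corollary 1.** Let $\xi=\delta/(7+\ln p)$, and let $\mu$ be the parameter of Theorem 1 for accuracy $\xi$. Define $\ell_z$ using the densities $q_k$. For a sample $x_1,\dots,x_N$, put
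$$\hat m_k=\frac1N\sum_iq_k(x_i),\qquad \hat\epsilon_k=\frac1N\sum_iq_k(x_i)\ell_k(x_i),\qquad \hat F_k(z)=\frac1N\sum_iq_k(x_i)\ell_z(x_i).$$
Their expectations are $1$, $R_k(h_k)$ and $F_k(z)$. Every summand lies in $[0,p]$ and, by (2), is $(p/2)$-Lipschitz in $\ln z$.

The cube $[-1,1+1/\mu]^p$ has a $\xi/(2p)$-net of size $(O(p/(\mu\xi)))^p$. Apply Hoeffding's inequality and a union bound over this net. For the stated $N$, with probability at least $1-\beta$, all the above averages are within $\xi$ of their expectations, uniformly for $\ln z$ in the cube.

On this event, consider the distributions $\hat D_k(i)=q_k(x_i)/(N\hat m_k)$ on $\{1,\dots,N\}$. The risk of $h_k$ under $\hat D_k$ is at most $(\epsilon+\xi)/(1-\xi)\le\epsilon+4\xi$. Apply Theorem 1 with risk bound $\min\{1,\epsilon+4\xi\}$ and accuracy $\xi$. Let $\hat z$ be its output, and set $z_k=\hat z_k/\hat m_k$.

Then $\ln z$ lies in the cube. The surrogate risk of $\hat z$ in the sampled instance is $\hat F_k(z)/\hat m_k$, which is at most $1$. Consequently,
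$$F_k(z)\le\frac{\hat F_k(z)}{\hat m_k}+2\xi\le\Big(1+\frac{\ln p}4\Big)(\epsilon+4\xi)+3\xi=\Big(1+\frac{\ln p}4\Big)\epsilon+\delta.\qquad∎$$

### A.2 Hardness of Weight Selection

**Proof of Lemma 4.** Start from a Pure-Circuit instance. If a node is an input of several gates, attach to it a binary tree of PURIFY gates and give each of those gates its own leaf. A value in $\{0,1\}$ propagates to all leaves, so a solution of the new instance restricts to a solution of the old one. We may thus assume that each node is an input of at most one gate.

For each node $u$, introduce variables $y_u,\bar y_u$ and the equation $\bar y_u^3=y_u$. For the gates, add
$$
\begin{aligned}
\text{NOR}(u,v\to w):&\qquad y_w^3=-18(\bar y_u+\bar y_v)-27,\\
\text{PURIFY}(u\to v,w):&\qquad y_v^3=18\bar y_u+9,\qquad y_w^3=18\bar y_u-9.
\end{aligned}
$$
Every variable has one equation and at most three neighbors, so this is a cubic system.

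Take an approximate solution, and let $Y$ be the largest absolute value of a variable. Then $Y^3\le36Y+28$, so $Y<7$. It follows that $|\bar y_u|\le2$ for every $u$.

Give node $u$ the value $1$ if $y_u\ge2$, the value $0$ if $y_u\le-2$, and $\bot$ otherwise. Value $1$ implies $\bar y_u\ge1$, and value $0$ implies $\bar y_u\le-1$.

- Consider a NOR gate. If both inputs are $0$, then $y_w^3\ge36-27-1=8$. If some input is $1$, then $\bar y_u+\bar y_v\ge-1$, so $y_w^3\le18-27+1=-8$.
- Consider a PURIFY gate. If $\bar y_u\ge0$, then $y_v^3\ge8$. Otherwise $y_w^3\le-8$. If $\bar y_u\ge1$, both cubes are at least $8$. If $\bar y_u\le-1$, both are at most $-8$.

All gates are satisfied. ∎

**Proof of Lemma 5.** Let $\tau\in(0,1)$ be fixed at the end. Constants in $O(\cdot)$ are absolute and do not depend on $\tau$. For each variable $w$, create two sources $w+$ and $w-$. Given positive weights $z$, define
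$$Z_w=z_{w+}+z_{w-},\qquad\sigma_w=\frac{z_{w+}-z_{w-}}{Z_w},\qquad y_w=\frac{\sigma_w}{\tau^2},\qquad Y=\max_w|y_w|.$$
We will show that $y$ is an approximate solution. All masses not specified below are zero.

**Step 1: (Inputs that compute the cube)** For $|t|<1$ and $c\in\mathbb R$, consider an input with
$$m_{w\pm}=1\pm t,\qquad g_{w+}=0,\qquad g_{w-}=\frac{2c}{1-t^2}.$$
The denominator of $g_z$ at this input is $Z_w(1+t\sigma_w)$. Its contribution to $G_{w\pm}$ is
$$\pm(1\mp\sigma_w)\frac{c}{1+t\sigma_w}.$$
For each $w$, include five such inputs, with
$$(t,c)=(0,b_w),\qquad\big(\pm\tfrac12,\ \pm\tfrac{36}5\tau^{-6}\big),\qquad\big(\pm\tfrac13,\ \mp\tfrac{54}5\tau^{-6}\big).$$
Their total contribution is $\pm(1\mp\sigma_w)\varphi_w$, where
$$
\begin{aligned}
\varphi_w&=b_w-\frac{36}{5\tau^6}\Big(\frac{\sigma_w}{1-\sigma_w^2/4}-\frac{\sigma_w}{1-\sigma_w^2/9}\Big)\\
&=b_w-\frac{y_w^3}{(1-\sigma_w^2/4)(1-\sigma_w^2/9)}.
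\end{aligned}\tag{5}
$$

**Step 2: (Inputs that read a neighbor)** For each pair with $A_{wv}\ne0$ and each sign $s\in\{+,-\}$, include an input with
$$m_{v+}=m_{v-}=1,\qquad m_{ws}=\tau,\qquad g_{v\pm}=\pm sA_{wv}\tau^{-3},\qquad g_{ws}=0.$$
At this input,
$$g_z=sA_{wv}\tau^{-1}y_v\rho_{wv}^s,\qquad\text{where}\quad\rho_{wv}^s=\frac{Z_v}{Z_v+\tau z_{ws}}\in(0,1).$$
It contributes $sA_{wv}y_v\rho_{wv}^s$ to $G_{ws}$. For each of $v+$ and $v-$, the source's own values cancel between the two inputs. The pair therefore contributes
$$A_{wv}\tau^{-1}y_v(\rho_{wv}^+-\rho_{wv}^-)\tag{6}$$
to both $G_{v+}$ and $G_{v-}$.

Put $\lambda=\tau Z_w/Z_v$. Then $1/\rho_{wv}^\pm=1+\lambda(1\pm\sigma_w)/2$, and so
$$|\rho_{wv}^+-\rho_{wv}^-|=\lambda|\sigma_w|\rho_{wv}^+\rho_{wv}^-\le\frac{\lambda|\sigma_w|}{1+\lambda}\le\tau^2Y.\tag{7}$$
In particular, (6) has absolute value at most $27\tau Y^2$.

**Step 3: (Inputs that balance total weights)** For each ordered pair $(w,v)$ of neighbors, include an input with
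$$m_{w\pm}=1,\qquad m_{v\pm}=\tau,\qquad g_{w\pm}=0,\qquad g_{v\pm}=1.$$
It contributes $\tau Z_v/(Z_w+\tau Z_v)$ to both $G_{w\pm}$, and a common number in $[-\tau,0]$ to both $G_{v\pm}$.

This completes the construction. A source belongs to five inputs from Step 1, at most nine from Step 2, and at most six from Step 3. Its masses in Step 1 sum to $5$, and its other masses are at most $1$. This gives the stated bounds on supports and total mass.

Collecting all contributions, we obtain
$$G_{w\pm}=\pm\Big[(1\mp\sigma_w)\varphi_w+\sum_vA_{wv}y_v\rho_{wv}^\pm\Big]+B_w+Q_w,\tag{8}$$
where
$$B_w=\sum_{v\sim w}\frac{\tau Z_v}{Z_w+\tau Z_v}\ge0,\qquad|Q_w|\le3\tau+81\tau Y^2.$$
From now on, assume that $G_k(z)\le\tau$ for every source $k$.

**Step 4: (The variables are bounded)** Choose $w$ with $|y_w|=Y$. Use (8) with the minus sign if $y_w\ge0$, and with the plus sign otherwise. The factor multiplying $\varphi_w$ then has absolute value $1+|\sigma_w|\in[1,2]$. The denominator in the last line of (5) lies in $(0,1]$. Hence
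$$1\ge Y^3-54-81Y-3-81Y^2,$$
which implies $Y\le100$. For every $w$, it follows that
$$\sigma_w=O(\tau^2),\qquad Q_w=O(\tau),\qquad(1\mp\sigma_w)\varphi_w=b_w-y_w^3+O(\tau^2).\tag{9}$$

**Step 5: (The equations hold)** Add the inequalities for $G_{w+}$ and $G_{w-}$. By (7) and (9), the two brackets in (8) differ by $O(\tau^2)$. Thus $B_w=O(\tau)$ for every $w$. Whenever $A_{wv}\ne0$, we obtain
$$0\le1-\rho_{wv}^\pm\le\frac{\tau Z_w}{Z_v+\tau Z_w}\le B_v=O(\tau).$$
Substitution in (8) now gives
$$G_{w\pm}=\pm\Big(b_w+\sum_vA_{wv}y_v-y_w^3\Big)+O(\tau).$$
Both quantities are at most $\tau$, so every equation has error $O(\tau)$. Fix a rational $\tau$ small enough to make this error at most $1$. All values in the construction are then bounded rational constants. ∎

**Proof of Lemma 6.** By taking disjoint copies of the signed instance, assume that $p\ge16$.

**Step 1: (Normalization)** Give each source $k$ a private input whose mass brings its total mass to $21$. This mass is at least $1$. Choose its value so that $\sum_xm_k(x)g_k(x)=0$. A private input contributes nothing to $G_k$, and all values remain bounded by an absolute integer constant $\Gamma\ge1$. With $D_k=m_k/21$,
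$$\sum_xD_k(x)g_k(x)=0,\qquad\sum_xD_k(x)g_z(x)=\frac{G_k(z)}{21}.\tag{10}$$
Set $\theta=\tau/(42\Gamma^2)$, $f\equiv0$, and
$$h_k(x)=\begin{cases}\frac12+\theta g_k(x)&\text{if }D_k(x)>0,\\1&\text{otherwise.}\end{cases}$$
For positive $z$, we have $h_z=\frac12+\theta g_z\in[\frac14,\frac34]$.

**Step 2: (The losses)** Let $c_0=1/2$ for the absolute loss and $c_0=1/4$ for the squared loss. For $|g|\le\Gamma$,
$$c_0+\theta g\le L(\tfrac12+\theta g,0)\le c_0+\theta g+\theta^2\Gamma^2.$$
Take $\epsilon_0=c_0+\theta^2\Gamma^2$ and $\delta_0=\theta^2\Gamma^2$. By (10), $R_k(h_k)\le\epsilon_0$, so the instance is valid. If $R_k(h_z)\le\epsilon_0+\delta_0$, then (10) gives
$$G_k(z)\le42\theta\Gamma^2=\tau.$$

**Step 3: (Smoothed solutions)** Suppose that the solution is $h_z^\nu$, and let $t=\nu/(p|\mathcal X|)>0$. Put $z_k'=z_k+t$. Then
$$z_kD_k(x)+t=z_k'D_k(x)+t(1-D_k(x)).$$
Thus $h_z^\nu(x)$ is a convex combination of $h_{z'}(x)$ and the average of the $h_k(x)$ with weights $1-D_k(x)$. At least $p-4$ sources have $D_k(x)=0$ and $h_k(x)=1$. That average is therefore at least $(p-4)/p\ge3/4\ge h_{z'}(x)$.

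It follows that $0\le h_{z'}\le h_z^\nu$ pointwise. Since $f\equiv0$, the combiner $h_{z'}$ is also a solution, and Step 2 applies to $z'$. ∎

**Proof of Theorem 2.** Lemmas 4, 5 and 6 give hardness, with the stated support bounds.

For membership, we use a variant of the fixed-point map of Mansour et al. (2008). On the polytope
$$\mathcal Z=\Big\{z:\ z_k\ge1\text{ for all }k,\ \ \sum_kz_k\le\frac{p(\epsilon+\delta)}\delta\Big\},$$
define
$$\Phi_k(z)=1+\frac{z_kF_k(z)}{\epsilon+\delta}.$$
By (1), $\sum_k\Phi_k(z)\le p+p\epsilon/\delta$, so $\Phi$ maps $\mathcal Z$ into itself. It is a rational function that can be evaluated in polynomial time. By (2) and the constraint $z_k\ge1$, its Lipschitz constant has polynomial bit length.

Finding $z\in\mathcal Z$ with $\|\Phi(z)-z\|_\infty\le1$ is therefore in PPAD. Such a point satisfies $z_k\ge z_kF_k(z)/(\epsilon+\delta)$ for every $k$. Hence $R_k(h_z)\le F_k(z)\le\epsilon+\delta$, as required. ∎
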